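# The Structure of Second-Order gph-Regular Mappings with Applications to Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu and Zhang derived no-gap second-order optimality conditions for nonsmooth and bilevel problems under a hypothesis called second-order gph-regularity. We determine all mappings that satisfy this hypothesis and show that it is necessary for their sufficiency theorem. A locally Lipschitz mapping $g$ is second-order gph-regular at $x^*$ if and only if, for every $\varepsilon>0$, the increment $g(x^*+h)-g(x^*)$ is within $\varepsilon\|h\|^2$ of a piecewise linear function of $(h,\|h\|^2)$ for small $h$. Equivalently, $g$ is a second-order limit of solution mappings of strongly convex quadratic programs with linearly independent constraints. These are exactly the mappings for which the parabolic sufficient condition stays valid under composition. Their directional derivatives are piecewise linear, which excludes the Euclidean norm and projections onto nonpolyhedral cones at the origin. The characterization also shows that the class is closed under optimal value functions with calm solutions, without convexity or uniqueness of solutions or multipliers. Finally, smooth lower-level problems generate the same mappings under the constant rank condition as under linear independence.

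## 1 Introduction

Parabolic curves $x^*+td+\frac12t^2w$ are a basic tool of second-order analysis [4, 6]. Derivatives along them obey an exact chain rule, so they give computable necessary conditions for the problem
$$
(P)\qquad \min\ f(x)\quad\text{s.t.}\quad G(x)\in K,
$$
even when $f$ and $G$ are nonsmooth. Sufficiency is harder, because a sequence that approaches $x^*$ in direction $d$ need not stay close to any parabola. Some regularity hypothesis has to control such sequences.

Several hypotheses are in use. They include outer second-order regularity of sets [5], second-order epi-regularity of functions [6, 21], and parabolic regularity [16, 19]. Nonconvex constraint sets and generalized equations are treated in [9] and [3]. Epi-regularity is one-sided, and it is lost under subtraction and general composition.

Liu, Xu and Zhang [14] introduced the two-sided version, second-order gph-regularity. They showed that it holds for piecewise $C^2$ mappings, passes to compositions and to inverses under Clarke's rank condition, and yields no-gap conditions for $(P)$. They applied it to bilevel programs whose lower level satisfies the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ, CRCQ) and the strong second-order sufficient condition (SSOSC).

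This leaves open how far the method reaches: which mappings satisfy the hypothesis, and would a weaker one do? We answer both questions. Let $g$ be Lipschitz near $x^*$ and second-order directionally differentiable at $x^*$. Theorems 3.4 and 3.8 and Corollary 4.5 show that the following statements are equivalent.

- **(a)** $g$ is second-order gph-regular at $x^*$.
- **(b)** The parabolic sufficient condition implies local optimality for every function $F(z,g(x^*+Az),g(x^*+Bz))$ with $A,B$ linear and $F$ second-order epi-regular.
- **(c)** For every $\varepsilon>0$ there is a piecewise linear mapping $P$ such that, for all small $h$,
$$
\|g(x^*+h)-g(x^*)-P(h,\|h\|^2)\|\le\varepsilon\|h\|^2. \tag{1.1}
$$
- **(d)** $g$ can be approximated in the same sense by components of solution mappings of strongly convex quadratic programs that satisfy the linear independence constraint qualification (LICQ).

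Thus, to second order, the bilevel application in [14] already exhausts the mappings covered by its general theory. For subanalytic $g$, a failure of (a) shows up even in a linear combination of two copies of $g$ (Theorem 3.9). We also find that Example 2.10 of [14], which asserts that the Euclidean norm is gph-regular, is incorrect. The general theorems of [14] do not use that example.

The main implication is (a)$\Rightarrow$(c), which produces finitely many pieces from a hypothesis that contains no finiteness. Earlier first-order [12, 22] and higher-order [24] expansions of piecewise smooth functions assume finitely many pieces from the start. Our induction is an approximate analogue, at infinity, of the classical fact that a compact set which is a cone near each of its points is a finite union of simplices [20].

Statement (d) belongs to inverse parametric optimization. There, continuous mappings have been realized by general convex programs [1], and piecewise affine mappings by linear and quadratic programs [10]. The recent counterexample to the Pierce–Birkhoff conjecture [13] implies that the approximation in (d) cannot be made exact, even for piecewise quadratic $g$.

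The normal form (1.1) also gives a new calculus rule, because it reduces partial minimization to linear programming. Theorem 4.2 shows that a Lipschitz optimal value function is gph-regular under metric subregularity and calmness of solutions. The data may be nonsmooth, so minima and maxima can be nested. For smooth data, second-order directional derivatives of value functions were obtained by Shapiro [23]. The epi-regularity of the negative value function, which bilevel sufficient conditions require, was proved in [15, Proposition 5.10] under convexity, LICQ and a second-order condition.

Section 2 collects definitions and elementary lemmas. Section 3 proves the normal form and the necessity of gph-regularity. Section 4 treats lower-level value functions and solution mappings, and Section 5 concludes.

## 2 Preliminaries and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for the projection onto a closed convex set $C$. Distances in the Euclidean norm and in the $l_1$-norm are denoted by $\operatorname{dist}$ and $\operatorname{dist}_1$. The *metric subregularity constraint qualification* (MSCQ) holds for $G(x)\in K$ at a feasible point $x^*$ if $\operatorname{dist}(x,G^{-1}(K))\le\kappa\operatorname{dist}(G(x),K)$ for some $\kappa$ and all $x$ near $x^*$.

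A *min–max* of functions from a vector space $\mathcal V$ is a function $\min_i\max_j\phi_{ij}$ with finitely many $\phi_{ij}\in\mathcal V$. These functions are closed under linear combinations and finite minima and maxima. Each is a difference of two finite maxima of members of $\mathcal V$.

A mapping is *piecewise affine* (*piecewise linear*) if each component is a min–max of affine (linear) functions. This agrees with the usual definition [22, Chapter 2]. If $C$ is a nonempty finite union of convex polyhedra, then $\operatorname{dist}_1(\cdot,C)$ is piecewise affine. It is piecewise linear if the polyhedra are cones.

A mapping is $PC^2$ near $x^*$ if it is continuous and agrees at each nearby point with one of finitely many $C^2$ mappings. Such mappings are locally Lipschitz and directionally differentiable [22, Chapter 4].

**Definition 2.1 (Directional derivatives).** For $g:\mathbb R^n\to\mathbb R^m$, whenever the limits exist, put
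$$
g'(x^*;d)=\lim_{t\downarrow0}\frac{g(x^*+td)-g(x^*)}{t},\qquad
g''(x^*;d,w)=\lim_{t\downarrow0}\frac{g(x^*+td+\frac12t^2w)-g(x^*)-tg'(x^*;d)}{\frac12t^2}.
$$
If they exist for all $d$ and $w$, then $g$ is *second-order directionally differentiable* at $x^*$.

**Definition 2.2 ([14, Definitions 2.7 and 2.8]).** Let $g$ be Lipschitz near $x^*$. It is *second-order gph-regular* at $x^*$ in direction $d$ if $g'(x^*;d)$ and $g''(x^*;d,\cdot)$ exist and
$$
g\big(x^*+td+\tfrac12t^2w(t)\big)=g(x^*)+tg'(x^*;d)+\tfrac12t^2g''(x^*;d,w(t))+o(t^2) \tag{2.1}
$$
for every path $w(\cdot)$ with $tw(t)\to0$ as $t\downarrow0$. A scalar function is *second-order epi-regular* in direction $d$ if the same holds with "$\ge$" in (2.1). When no direction is named, the property is required for all $d$.

From now on we say simply *gph-regular* and *epi-regular*. Neither property changes when $d$ is multiplied by a positive number. The next lemma is a directional form of [14, Proposition 2.14].

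**Lemma 2.3.** *Let $G$ be gph-regular at $x^*$ in direction $d$. If $F$ is gph-regular (epi-regular) at $G(x^*)$ in direction $G'(x^*;d)$, then $F\circ G$ is gph-regular (epi-regular) at $x^*$ in direction $d$.*

*Proof.* Since $F$ is Lipschitz, we have $(F\circ G)'(x^*;d)=F'(G(x^*);G'(x^*;d))$ and
$$
(F\circ G)''(x^*;d,w)=F''\big(G(x^*);G'(x^*;d),G''(x^*;d,w)\big).
$$
The mapping $G''(x^*;d,\cdot)$ is Lipschitz, so $v(t)=G''(x^*;d,w(t))$ satisfies $tv(t)\to0$. Insert (2.1) for $G$ into $F$, move the remainder outside by Lipschitz continuity, and apply the hypothesis on $F$ to the path $v$. ∎

Gph-regularity is a local and componentwise property. In proofs we may therefore *normalize*: $g$ is scalar, $x^*=0$, $g(0)=0$, and $g$ is $L$-Lipschitz on $\mathbb R^n$. The last property is obtained by composing with the projection onto a small ball. We then put
$$
\theta_d(t,w)=\frac{g(td+t^2w)-tg'(0;d)}{t^2},\qquad
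\chi_d(w)=\lim_{t\downarrow0}\theta_d(t,w)=\tfrac12g''(0;d,2w),
$$
$$
\Delta_\delta=\{(t,w):0<t\le\delta,\ t\|w\|\le\delta\}.
$$
The functions $\theta_d(t,\cdot)$ are $L$-Lipschitz, and so is $\chi_d$ when it exists.

**Lemma 2.4.** *Let $g$ be normalized and suppose that $g'(0;d)$ exists. The following are equivalent.*

1. *$g$ is gph-regular at $0$ in direction $d$.*
2. *$\chi_d$ exists and $\sup_{(t,w)\in\Delta_\delta}|\theta_d(t,w)-\chi_d(w)|\to0$ as $\delta\downarrow0$.*
3. *$\omega_d(\delta):=\sup\{|\theta_d(t,w)-\theta_d(s,w)|:(t,w)\in\Delta_\delta,\ 0<s\le t\}\to0$ as $\delta\downarrow0$.*

*Proof.* Statements 2 and 3 are equivalent by the Cauchy criterion, and 2 implies 1. If $\chi_d$ exists and 2 fails, there are strictly decreasing $t_k\to0$ and vectors $w^k$ with $t_kw^k\to0$ for which the error stays away from zero. Interpolating $tw(t)$ linearly between the values $t_kw^k$ gives a path that violates (2.1). ∎

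**Definition 2.5.** A mapping $g$ is a *second-order limit* at $x^*$ of a class of mappings if, for every $\varepsilon>0$, some member $p$ of the class satisfies $\|g(x)-p(x)\|\le\varepsilon\|x-x^*\|^2$ on a neighborhood of $x^*$. The neighborhood may depend on $\varepsilon$.

The $PC^2$ case of the following proposition is [14, Proposition 2.12]. We include a short proof.

**Proposition 2.6.** *A locally Lipschitz second-order limit at $x^*$ of $PC^2$ mappings is gph-regular at $x^*$.*

*Proof.* Normalize $g$ and fix $d$. Suppose first that $g$ is $PC^2$, with selection functions $g_1,\dots,g_l$ that vanish at $0$. As $\delta\downarrow0$, uniformly on $\Delta_\delta$,
$$
g(td+t^2w)/t\to g'(0;d),\qquad g_i(td+t^2w)/t\to\nabla g_i(0)^Td .
$$
For small $\delta$, therefore, only indices with $\nabla g_i(0)^Td=g'(0;d)$ can be active at $td+t^2w$.

Let $\varepsilon>0$. By Taylor's formula, if $\delta$ is small and $(t,w)\in\Delta_\delta$, then $\theta_d(t,w)$ lies within $\varepsilon$ of one of the numbers
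$$
\nabla g_i(0)^Tw+\tfrac12d^T\nabla^2g_i(0)d .
$$
These numbers do not depend on $t$. For fixed $w$, the range of the continuous function $t\mapsto\theta_d(t,w)$ on $\Delta_\delta$ is thus an interval covered by $l$ intervals of length $2\varepsilon$. Hence $\omega_d(\delta)\le2l\varepsilon$, and Lemma 2.4 applies.

In general, let $|g-p|\le\varepsilon\|\cdot\|^2$ near $0$ with $p$ of class $PC^2$. Then $g'(0;d)=p'(0;d)$, and for small $\delta$ the quotients $\theta_d$ of $g$ and $p$ differ by at most $\varepsilon(\|d\|+\delta)^2$ on $\Delta_\delta$. Hence $\limsup_{\delta\downarrow0}\omega_d(\delta)\le2\varepsilon\|d\|^2$ for $g$, and $\varepsilon$ is arbitrary. ∎

Local approximations can be joined by an exact penalty without increasing the error.

**Lemma 2.7.** *Let $C_1,\dots,C_N\subseteq\mathbb R^n$ be nonempty convex polyhedra. Let $\psi,p_1,\dots,p_N$ be functions such that each $p_j-\psi$ is $M$-Lipschitz on a set $X$, and put*
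$$
p=\min_j\,[\,p_j+M\operatorname{dist}_1(\cdot,C_j)\,].
$$

1. *If $X=\mathbb R^n$ and $|p_j-\psi|\le\varepsilon$ on $C_j$ for each $j$, then $|p-\psi|\le\varepsilon$ on $\bigcup_jC_j$.*
2. *If $X$ is a ball centered at $0$, each $C_j$ is a cone, and $|p_j-\psi|\le\varepsilon\|\cdot\|^2$ on $X\cap C_j$, then $|p-\psi|\le\varepsilon\|\cdot\|^2$ on $X\cap\bigcup_jC_j$.*

*Proof.* For the upper bound at $x$, choose $j$ with $x\in C_j$. For the lower bound, take any $j$ and let $x'=\Pi_{C_j}(x)$. In the second case $\|x'\|\le\|x\|$, so $x'\in X$. In both cases
$$
p_j(x)+M\operatorname{dist}_1(x,C_j)-\psi(x)\ge p_j(x')-\psi(x'),
$$
and the hypothesis at $x'$ gives the bound. ∎

## 3 Characterizations of second-order gph-regularity

### 3.1 The piecewise linear normal form

The key observation is that the second-order derivative of a gph-regular function satisfies, at infinity, the same kind of uniform expansion as the function itself. This allows an induction on the dimension. One definition covers both situations.

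**Definition 3.1.** A family $(\Phi_R)_{R>0}$ of $L$-Lipschitz functions on $\mathbb R^n$ *has profiles* if for every $u\ne0$ there are a number $c(u)$ and a function $\chi_u:\mathbb R^n\to\mathbb R$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that
$$
|\Phi_R(Ru+w)-Rc(u)-\chi_u(w)|\le\varepsilon\qquad\text{whenever } R\ge1/\delta,\ \|w\|\le\delta R. \tag{3.1}
$$
We call $\chi_u$ the *profile* in direction $u$. A single Lipschitz function $\psi$ has profiles if the constant family $\Phi_R=\psi$ does.

Each profile is $L$-Lipschitz, being a pointwise limit of $L$-Lipschitz functions. If $g$ is normalized and gph-regular, then $\Phi_R(z)=R^2g(z/R^2)$ satisfies
$$
\Phi_R(Ru+w)=Rg'(0;u)+\theta_u(1/R,w).
$$
By Lemma 2.4 this family has profiles, and they are the functions $\chi_u$ of Section 2.

**Lemma 3.2.** *If a family has profiles, then each of its profiles has profiles.*

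*Proof.* Fix $u\ne0$ and $v\ne0$. We construct the profile of $\chi_u$ in direction $v$.

Given $\varepsilon>0$, let $\delta$ satisfy (3.1) for $u$. Choose $s>0$ with $s\|v\|\le\delta/2$ and $u':=u+sv\ne0$. Let $\delta'\le\delta/2$ satisfy (3.1) for $u'$. If $R\ge1/\delta'$ and $\|w\|\le\delta'R$, then both estimates apply to the point
$$
Ru'+w=Ru+(Rsv+w).
$$
Subtract them, and put $r=Rs$, $a=(c(u')-c(u))/s$ and $\delta''=\delta'/s$. We obtain
$$
|\chi_u(rv+w)-ra-\chi_{u'}(w)|\le2\varepsilon\qquad\text{whenever } r\ge1/\delta'',\ \|w\|\le\delta''r. \tag{3.2}
$$

Taking $w=0$ shows that $a=\lim_{r\to\infty}\chi_u(rv)/r$, so $a$ does not depend on $\varepsilon$. For fixed $w$, (3.2) bounds the oscillation of $r\mapsto\chi_u(rv+w)-ra$ at infinity by $4\varepsilon$. Since $\varepsilon$ is arbitrary, the limit
$$
\tilde\chi(w)=\lim_{r\to\infty}[\chi_u(rv+w)-ra]
$$
exists. Letting $r\to\infty$ in (3.2) gives $|\tilde\chi-\chi_{u'}|\le2\varepsilon$ on all of $\mathbb R^n$. Thus (3.2) holds with $\tilde\chi$ in place of $\chi_{u'}$ and $4\varepsilon$ in place of $2\varepsilon$. As $a$ and $\tilde\chi$ are independent of $\varepsilon$, the function $\tilde\chi$ is the required profile. ∎

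**Proposition 3.3.** *A Lipschitz function $\psi:\mathbb R^n\to\mathbb R$ that has profiles is a uniform limit on $\mathbb R^n$ of piecewise affine functions.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Let $n\ge1$ and $\varepsilon>0$, and let $u$ be a unit vector.

By Lemma 3.2, $\chi_u$ has profiles, and hence so does its restriction to $u^\perp$. By induction there is a piecewise affine function $p_u$ with $|\chi_u-p_u|\le\varepsilon$ on $u^\perp$. With $\delta=\delta(u,\varepsilon)$ from (3.1), the piecewise affine function
$$
Ru+w\mapsto Rc(u)+p_u(w)\qquad(R\in\mathbb R,\ w\perp u)
$$
is within $2\varepsilon$ of $\psi$ on the convex polyhedron
$$
C_u=\{Ru+w:\ R\ge1/\delta,\ w\perp u,\ \|w\|_1\le\delta R\}.
$$

Dropping the constraint $R\ge1/\delta$ adds a bounded set to $C_u$ and gives a cone with $u$ in its interior. By compactness of the sphere, finitely many of the sets $C_u$ therefore cover the complement of a cube. On that cube, $\psi$ is within $\varepsilon$ of $\min_a[\psi(a)+L\|\cdot-a\|_1]$, where $a$ runs over a sufficiently fine finite net. The first part of Lemma 2.7 now gives a piecewise affine function within $2\varepsilon$ of $\psi$ everywhere. ∎

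**Theorem 3.4 (Normal form).** *Let $g:\mathbb R^n\to\mathbb R^m$ be Lipschitz near $x^*$. The following are equivalent.*

1. *$g$ is gph-regular at $x^*$.*
2. *For every $\varepsilon>0$ there is a piecewise linear mapping $P:\mathbb R^{n+1}\to\mathbb R^m$ such that (1.1) holds for all small $h$.*
3. *$g$ is a second-order limit at $x^*$ of $PC^2$ mappings.*

*Proof.* Statement 2 implies 3 directly, and 3 implies 1 by Proposition 2.6. Assume 1 and normalize $g$. Fix $\varepsilon>0$ and a unit vector $u$.

By Lemma 3.2 and Proposition 3.3, the function $\chi_u$ is uniformly within $\varepsilon$ of some function $\min_i\max_j(\langle a_{ij},\cdot\rangle+b_{ij})$. Write $h=tu+v$ with $v\perp u$, so that $t$ and $v$ are linear in $h$. Define the piecewise linear function
$$
P_u(h,s)=tg'(0;u)+\min_i\max_j\big(\langle a_{ij},v\rangle+b_{ij}s\big).
$$
For $t>0$ we have $g(h)=tg'(0;u)+t^2\theta_u(t,v/t^2)$. Lemma 2.4 thus gives $\delta>0$ such that
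$$
|g(h)-P_u(h,t^2)|\le2\varepsilon t^2\qquad\text{if } 0\le t\le\delta,\ \|v\|_1\le\delta t.
$$
On this set $0\le\|h\|^2-t^2\le\delta^2t^2$. Decrease $\delta$ so that $\delta^2\max_{i,j}|b_{ij}|\le\varepsilon$. Then
$$
|g(h)-P_u(h,\|h\|^2)|\le3\varepsilon\|h\|^2
$$
for all small $h$ in the convex polyhedral cone $K_u=\{tu+v: v\perp u,\ \|v\|_1\le\delta t\}$.

Finitely many cones $K_{u_1},\dots,K_{u_N}$ cover $\mathbb R^n$. By the second part of Lemma 2.7, for large $M$ the piecewise linear function
$$
P(h,s)=\min_k\,[\,P_{u_k}(h,s)+M\operatorname{dist}_1(h,K_{u_k})\,]
$$
satisfies (1.1) with $3\varepsilon$ in place of $\varepsilon$. ∎

**Corollary 3.5.** *If $g$ is gph-regular at $x^*$, then $g'(x^*;\cdot)$ is piecewise linear and*
$$
g(x^*+h)=g(x^*)+g'(x^*;h)+O(\|h\|^2).
$$
*Moreover, each $g''(x^*;d,\cdot)$ is a uniform limit of piecewise affine mappings.*

*Proof.* Since $P$ is Lipschitz, (1.1) gives $g(x^*+h)=g(x^*)+P(h,0)+O(\|h\|^2)$. Hence $g'(x^*;\cdot)=P(\cdot,0)$. The last assertion follows from Lemma 3.2 and Proposition 3.3 if $d\ne0$, and from $g''(x^*;0,\cdot)=g'(x^*;\cdot)$ if $d=0$. ∎

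**Example 3.6.** For $n\ge2$ the Euclidean norm is not gph-regular at $0$, since its directional derivative there is not piecewise linear. Explicitly, take $d=e_1$ and $w(t)=t^{-1/2}e_2$. Then
$$
\|td+\tfrac12t^2w(t)\|=t+\tfrac18t^2+o(t^2),
$$
whereas (2.1) would give $t+o(t^2)$. This corrects [14, Example 2.10].

The failure affects optimality tests. On $\mathbb R^2$ consider
$$
f(x)=\big|\,\|x\|-x_1-x_1^2\,\big|-\tfrac12x_1^2 .
$$
Here $f'(0;d)=\|d\|-d_1\ge0$, with equality only on $\mathbb R_+e_1$, and $f''(0;e_1,w)=1$ for every $w$. Yet $f(x)=-\frac12x_1^2<0$ on the curve $x_2^2=2x_1^3+x_1^4$, $x_1>0$.

**Example 3.7.** The projection onto a closed convex cone $K$ is gph-regular at $0$ if and only if $K$ is polyhedral. Indeed, $\Pi_K$ is its own directional derivative at $0$. If it is piecewise linear, then its range $K$ is convex and a finite union of polyhedral cones, hence polyhedral. Conversely, projections onto polyhedral cones are piecewise linear.

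The projection $\Pi$ onto the positive semidefinite cone is gph-regular at a symmetric matrix $Z$ if and only if $\dim\ker Z\le1$. To see this, let the columns of $V$ be an orthonormal basis of $\ker Z$. Then $\Pi(Z+VHV^T)=\Pi(Z)+V\Pi(H)V^T$, which is not piecewise affine in $H$ when $\dim\ker Z\ge2$. When $\dim\ker Z\le1$, at most one eigenvalue can change sign near $Z$, and it is simple. Analyticity of the spectral projectors then makes $\Pi$ a $PC^2$ mapping near $Z$.

### 3.2 Necessity for the second-order sufficient condition

In view of these examples, one may hope that a weaker hypothesis would serve the same purpose. We show that it would not. For an unconstrained problem, the sufficient condition of [14, Theorem 3.7] at the origin reads
$$
f'(0;p)\ge0\ \text{ for all }p,\qquad
\inf_w f''(0;p,w)>0\ \text{ for all }p\ne0\text{ with }f'(0;p)=0. \tag{3.3}
$$

**Theorem 3.8 (Necessity).** *Let $g$ be Lipschitz near $x^*$ and second-order directionally differentiable at $x^*$. The following are equivalent.*

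1. *$g$ is gph-regular at $x^*$.*
2. *For all matrices $A,B\in\mathbb R^{n\times(n+1)}$ and every function $F$ that is epi-regular at $(0,g(x^*),g(x^*))$, condition (3.3) for*
$$
f(z)=F\big(z,g(x^*+Az),g(x^*+Bz)\big)
$$
*implies that $0$ is a local minimizer of $f$.*

*Proof.* That 1 implies 2 is the argument of [14]. By Lemma 2.3, $f$ is epi-regular. Suppose that (3.3) holds and $f(z^k)<f(0)$ with $z^k\to0$. Along a subsequence, $z^k=t_kp+\frac12t_k^2w^k$ with $\|p\|=1$ and $t_kw^k\to0$. Then $f'(0;p)=0$, and epi-regularity gives $\limsup_kf''(0;p,w^k)\le0$. This contradicts (3.3).

Assume 2. Fix a normalized component of $g$ and a direction $d\in\mathbb R^n$. Write $c=g'(0;d)$, $\theta=\theta_d$ and $\chi=\chi_d$. For $z=(\tau,x)\in\mathbb R\times\mathbb R^n$ put
$$
Az=4x-2\tau d,\qquad Bz=x,\qquad p=(1,d).
$$

*Step 1: from parabolas to all paths.* Let $E(z,y_1,y_2)$ be a Lipschitz function with $E(0)=0$ that is gph-regular at $0$ in every direction whose $z$-component is $p$. Put $e(z)=E(z,g(Az),g(Bz))$. Suppose that $e(tp+t^2v)=o(t^2)$ for each fixed $v\in\mathbb R^{n+1}$. We claim that
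$$
\sup_{(t,w)\in\Delta_\delta}t^{-2}\,|e(t,td+t^2w)|\to0\qquad(\delta\downarrow0). \tag{3.4}
$$

Otherwise there are $\beta>0$ and points $z^k=t_kp^k$, with $t_k\downarrow0$ and $p^k\to p$, such that $|e(z^k)|\ge2\beta\|z^k\|^2$. The closed set
$$
S=\{z^k:k\in\mathbb N\}\cup\{z:\operatorname{dist}(z,\mathbb R_+p)\le\|z\|^{3/2}\}
$$
has tangent cone $\mathbb R_+p$ at $0$. It contains each parabola $tp+t^2v$ for small $t\ge0$. Define
$$
\mu=\min\{|E|,\,2\beta\|z\|^2\},\qquad
F=\beta\|z\|^2-\max\{0,\ \mu-\operatorname{dist}(z,S)\}.
$$
The function $F$ is locally Lipschitz and $|F|\le\beta\|z\|^2$. We check that it is epi-regular at $0$ in any direction, according to the $z$-component $q$ of that direction.

- If $q=0$, then $F=o(t^2)$ along every path in Definition 2.2.
- If $q\notin\mathbb R_+p$, then $\operatorname{dist}(z,S)$ is at least a positive multiple of $t$ along every such path. Hence $F=\beta\|z\|^2$ there for small $t$.
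- If $q$ is a positive multiple of $p$, then $F\ge\beta\|z\|^2-\mu$, with equality along each parabola for small $t$. The right-hand side is gph-regular in this direction by Lemma 2.3 and Proposition 2.6.

So $F$ is epi-regular. Along every parabola starting at $0$, the composite function satisfies $f(z)=\beta\|z\|^2+o(t^2)$. In the first two cases this was just shown, and in the third it follows from the assumption on $e$. Hence (3.3) holds. But $f(z^k)=-\beta\|z^k\|^2<0$, contrary to statement 2. This proves (3.4).

We shall apply Step 1 twice, using the following observation to check the assumption on $e$. A parabola $tp+t^2(\alpha,w)$ can be written as $(\tau,\tau d+\tau^2w_\tau)$ with $\tau/t\to1$ and $w_\tau\to w-\alpha d$. Since the functions $\theta(t,\cdot)$ are $L$-Lipschitz,
$$
\theta(\tau,w_\tau),\quad\theta(2\tau,w_\tau),\quad\chi(w_\tau)\quad\text{all tend to }\chi(w-\alpha d). \tag{3.5}
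$$

*Step 2: comparing two scales.* Take $E=y_1-4y_2+2c\tau$. Then
$$
e(t,td+t^2w)=4t^2\,[\theta(2t,w)-\theta(t,w)]. \tag{3.6}
$$
By (3.5), Step 1 applies and gives
$$
\sigma(\delta):=\sup_{(t,w)\in\Delta_\delta}|\theta(2t,w)-\theta(t,w)|\to0\qquad(\delta\downarrow0). \tag{3.7}
$$

Fix $w$, and fix $a$ with $|a|\le\frac14$ and $|a|\,\|d\|<\delta$. For small $t$ we have $(t,w+ad/t)\in\Delta_\delta$. With $\rho_j=(1+ja)^2$, the definitions give
$$
\theta(jt,w+ad/t)=ac/t+\rho_j\chi(w/\rho_j)+o(1)\qquad(j=1,2;\ t\downarrow0).
$$
Thus $|\rho_2\chi(w/\rho_2)-\rho_1\chi(w/\rho_1)|\le\sigma(\delta)$ for every $w$. Replace $w$ by $\rho_1w$ and divide by $\rho_1\ge\frac12$. As $a$ varies, $\rho_2/\rho_1$ covers a neighborhood of $1$. We conclude that
$$
\sup_{w\in\mathbb R^n}|\rho\chi(w/\rho)-\chi(w)|\to0\qquad(\rho\to1). \tag{3.8}
$$

*Step 3: comparing $g$ with its parabolic model.* On the set where $0<\tau\le1$ and $\|x-\tau d\|\le\tau$, define
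$$
\phi(\tau,x)=c\tau+\tau^2\chi\big((x-\tau d)/\tau^2\big).
$$
For $\|v\|\le\tau\le1$, the function $\tau^2\chi(v/\tau^2)$ has Lipschitz constant $L$ in $v$ and $2|\chi(0)|+4L$ in $\tau$. So $\phi$ extends to a Lipschitz function on $\mathbb R^{n+1}$ with $\phi(0)=0$.

Let $(\alpha,w)=(\alpha(t),w(t))$ be a path with $t(\alpha,w)\to0$, and put $\rho=(1+t\alpha)^2$. By (3.8),
$$
\phi\big(tp+t^2(\alpha,w)\big)=ct+t^2\Big[c\alpha+\rho\chi\Big(\frac{w-\alpha d}{\rho}\Big)\Big]
=ct+t^2\big[c\alpha+\chi(w-\alpha d)\big]+o(t^2).
$$
Hence $\phi$ is gph-regular at $0$ in direction $p$.

Now take $E=y_2-\phi(z)$. Then $e(t,td+t^2w)=t^2[\theta(t,w)-\chi(w)]$, and Step 1 applies by (3.5). Its conclusion (3.4) is the second statement of Lemma 2.4. Thus $g$ is gph-regular in direction $d$. ∎

Minimizing $f$ amounts to minimizing $F(z,y_1,y_2)$ subject to $y_1=g(x^*+Az)$ and $y_2=g(x^*+Bz)$. This is an instance of $(P)$ with $K=\{0\}$, and it satisfies MSCQ. Consequently, gph-regularity in [14, Corollary 3.8] cannot be replaced by any weaker property that is preserved by linear substitutions, stacking of mappings and addition of linear terms.

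The objective $F$ constructed above is nonsmooth. For subanalytic mappings, a quadratic objective already defeats the test in one direction.

**Theorem 3.9.** *Let $g$ be Lipschitz and subanalytic near $x^*$ and second-order directionally differentiable at $x^*$, but not gph-regular at $x^*$. Then there are a vector $a$, matrices $A,B$, a quadratic polynomial $q$, a direction $p\ne0$ and $\beta>0$ such that*
$$
f(z)=\langle a,\ g(x^*+Az)-4g(x^*+Bz)\rangle+q(z)
$$
*satisfies $f'(0;p)=0$ and $f''(0;p,w)=2\beta$ for all $w$, while $f(t_kp^k)\le f(0)-\beta t_k^2$ for some $t_k\downarrow0$ and $p^k\to p$.*

*Proof.* Choose a normalized component and a direction $d$ in which gph-regularity fails. We use the notation of the preceding proof, with $e$ as in (3.6). If (3.7) fails, then by (3.5) and (3.6) one of the functions $f=\beta\tau^2\pm e$ has the required properties for small $\beta>0$. Suppose therefore that (3.7) holds.

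The function $\theta$ is globally subanalytic. We use three standard facts about this class [7]:

- it admits definable choice;
- a positive function of one variable in the class equals $k\delta^r(1+o(1))$ as $\delta\downarrow0$, with $k>0$ and $r\in\mathbb Q$;
- the fibers of a set in the class have a bounded number of connected components.

By Lemma 2.4, there is $\varepsilon>0$ with $\omega_d(\delta)>\varepsilon$ for all $\delta>0$. We can thus choose $(t(\delta),w(\delta))\in\Delta_\delta$, globally subanalytic in $\delta$, so that the continuous function
$$
\vartheta_\delta(s)=|\theta(s,w(\delta))-\theta(t(\delta),w(\delta))|,\qquad0<s\le t(\delta),
$$
takes every value in $[0,\varepsilon]$. Note that $|\vartheta_\delta(s/2)-\vartheta_\delta(s)|\le\sigma(\delta)$.

For each $\lambda\in[0,\varepsilon]$, choose a globally subanalytic function $s_\lambda(\delta)$ with $\vartheta_\delta(s_\lambda(\delta))=\lambda$. Write $s_\lambda(\delta)=k_\lambda\delta^{r_\lambda}(1+o(1))$. There are uncountably many $\lambda$ and only countably many exponents. Hence some $\lambda<\nu$ satisfy $r_\lambda=r_\nu$ and $\frac12<k_\nu/k_\lambda<2$. For small $\delta$ it follows that
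$$
s_\lambda/4<s_\nu/2<s_\lambda .
$$
Fix $J\in\mathbb N$. Since $\sigma(\delta)\to0$, for small $\delta$ we have
$$
\vartheta_\delta(4^{-j}s_\lambda)<\tfrac12(\lambda+\nu)<\vartheta_\delta(4^{-j}s_\nu/2),\qquad j=0,\dots,J.
$$
These points interlace, so $\{s:\vartheta_\delta(s)<\frac12(\lambda+\nu)\}$ has more than $J$ components. As $J$ is arbitrary, this contradicts the third fact. ∎

## 4 Applications to bilevel programming

A lower-level problem enters a bilevel program through its optimal value function or through its solution mapping. We treat these in turn.

### 4.1 Optimal value functions

**Lemma 4.1.** *Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be gph-regular at $0$, and let $\kappa>0$. Then*
$$
v(x)=\min\{f(x,y):\|y\|_\infty\le\kappa\|x\|_\infty\}
$$
*is gph-regular at $0$.*

*Proof.* We may assume that $f(0)=0$. The formula $v(x)=\min_{\|\eta\|_\infty\le\kappa}f(x,\|x\|_\infty\eta)$ shows that $v$ is Lipschitz near $0$. Write $z=(x,y)$ and $D=\{z:\|y\|_\infty\le\kappa\|x\|_\infty\}$. On $D$ we have $\|z\|^2\le k\|x\|^2$ with $k=1+m\kappa^2$.

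Given $\varepsilon>0$, Theorem 3.4 provides a piecewise linear $P$ with $|f(z)-P(z,\|z\|^2)|\le\varepsilon\|z\|^2$ near $0$. Let $\ell\ge1$ be a Lipschitz constant of $P$.

We first remove the quadratic dependence on $y$. Every unit vector $(x^0,y^0)\in D$ has $x^0\ne0$. It therefore lies in the interior of a convex polyhedral cone on which
$$
\Big|\,\|z\|^2-\frac{\|x\|^2}{\|x^0\|^2}\Big|\le\frac\varepsilon\ell\|z\|^2 .
$$
Finitely many such cones cover $D$. Lemma 2.7 gives a piecewise linear $N$ such that $N(z,\|x\|^2)$ is within $(\varepsilon/\ell)\|z\|^2$ of $\|z\|^2$ for small $z\in D$. The piecewise linear function $Q(x,y,s)=P(z,N(z,s))$ then satisfies
$$
|f(x,y)-Q(x,y,\|x\|^2)|\le2k\varepsilon\|x\|^2\qquad\text{for small }(x,y)\in D.
$$

Write $Q=\min_iQ_i$, where each $Q_i$ is a finite maximum of linear functions. By linear programming duality, $\min\{Q_i(x,y,s):\|y\|_\infty\le r\}$ is a finite maximum of linear functions of $(x,s,r)$ for $r\ge0$. Hence
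$$
V(x,s)=\min\{Q(x,y,s):\|y\|_\infty\le\kappa\|x\|_\infty\}
$$
is piecewise linear, and $|v(x)-V(x,\|x\|^2)|\le2k\varepsilon\|x\|^2$ near $0$. Theorem 3.4 gives the assertion. ∎

Let $K$ be a finite union of convex polyhedra, and consider
$$
\varphi(x)=\inf_y\{f(x,y):G(x,y)\in K\},
$$
with solution set $S(x)$. Put $f_\rho=f+\rho\operatorname{dist}_1(G(\cdot),K)$.

**Theorem 4.2.** *Let $y^1,\dots,y^N\in S(x^*)$ and $z^\nu=(x^*,y^\nu)$. Assume the following.*

1. *$\varphi$ is finite and Lipschitz near $x^*$.*
2. *At each $z^\nu$, the mappings $f$ and $G$ are gph-regular, and $G(x,y)\in K$ satisfies MSCQ in the variables $(x,y)$.*
3. *There is $\kappa>0$ such that, for every $x$ near $x^*$, some $y\in S(x)$ and some $\nu$ satisfy $\|y-y^\nu\|_\infty\le\kappa\|x-x^*\|_\infty$.*

*Then $\varphi$ is gph-regular at $x^*$. For all sufficiently large $\rho$,*
$$
\varphi'(x^*;d)=\min_{\nu,\eta}f_\rho'(z^\nu;(d,\eta)),\qquad
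\varphi''(x^*;d,w)=\min_{(\nu,\eta)\in\Sigma(d)}\ \inf_\zeta f_\rho''\big(z^\nu;(d,\eta),(w,\zeta)\big), \tag{4.1}
$$
*where $\Sigma(d)$ is the set of minimizers in the first formula.*

*Proof.* Near each $z^\nu$, the function $f(x,y)-\varphi(x)$ is Lipschitz and is nonnegative on $G^{-1}(K)$. By MSCQ, for large $\rho$ we have $f_\rho(x,y)\ge\varphi(x)$ near each $z^\nu$. Equality holds when $y\in S(x)$. Assumption 3 then gives, for $x$ near $x^*$,
$$
\varphi(x)=\min_\nu\ \min\{f_\rho(x,y):\|y-y^\nu\|_\infty\le\kappa\|x-x^*\|_\infty\}.
$$
The function $f_\rho$ is gph-regular at each $z^\nu$ by Lemma 2.3. Lemmas 4.1 and 2.3 now show that $\varphi$ is gph-regular.

The inequality $\varphi\le f_\rho$ gives "$\le$" in both formulas of (4.1). For the reverse inequalities, let $x^k=x^*+t_kd+\frac12t_k^2w$ with $t_k\downarrow0$, and choose solutions as in assumption 3. Along a subsequence they have the form $y^\nu+t_k\eta+\frac12t_k^2\zeta^k$, with $\nu$ and $\eta$ fixed and $t_k\zeta^k\to0$. Expanding $f_\rho$ by (2.1) yields
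$$
\varphi'(x^*;d)=f_\rho'(z^\nu;(d,\eta)),\qquad
\varphi''(x^*;d,w)=\lim_kf_\rho''\big(z^\nu;(d,\eta),(w,\zeta^k)\big).
$$
This proves (4.1), including the attainment of both minima. ∎

For a nonlinear program with $C^2$ data and locally uniformly bounded feasible sets, the assumptions hold if every point of $S(x^*)\ne\emptyset$ satisfies MFCQ and the ordinary second-order sufficient condition for each multiplier. Indeed, $S(x^*)$ is then finite, assumption 1 follows from [8], and assumption 3 follows from [18]. So both $\varphi$ and $-\varphi$ are epi-regular without convexity, LICQ, CRCQ or uniqueness of the solution.

The theorem applies to maxima after a change of sign. Since its conclusion is the property assumed of the data, it can be applied repeatedly to nested minima and maxima. It also removes the rank condition from the implicit function result [14, Corollary 2.16].

**Corollary 4.3.** *Let $y(\cdot)$ be Lipschitz near $x^*$, and suppose that its graph coincides with $G^{-1}(K)$ near $z^*=(x^*,y(x^*))$. If $G$ is gph-regular at $z^*$ and MSCQ holds there, then $y(\cdot)$ is gph-regular at $x^*$.*

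*Proof.* Add the constraint that $y$ lie in a small cube centered at $y(x^*)$. For $x$ near $x^*$ the only feasible point is then $y(x)$. Apply Theorem 4.2 with $f(x,y)=y_i$ for each $i$. ∎

### 4.2 Lower-level solution mappings

Consider the smooth lower-level problem
$$
(P_x)\qquad\min_y\ f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le0,
$$
with Lagrangian $\mathcal L=f+\mu^Th+\xi^Tg$. Let $y^*$ be a KKT point of $(P_{x^*})$ with active set $I^*$. The following assumptions correspond to those of [14].

- **(A1)** MFCQ holds at $y^*$.
- **(A2)** SSOSC holds: for every multiplier $(\mu,\xi)$, the matrix $\nabla^2_{yy}\mathcal L$ at $(x^*,y^*)$ is positive definite on $\{v:\nabla_yh_j^Tv=0\text{ for all }j,\ \nabla_yg_i^Tv=0\text{ if }\xi_i>0\}$.
- **(A3)** CRCQ holds: every subfamily of the gradients $\nabla_yh_j$ and $\nabla_yg_i$, $i\in I^*$, has constant rank near $(x^*,y^*)$.
- **(A4)** LICQ holds at $y^*$.

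We use the following result of Kojima [11] and Ralph and Dempe [17, Theorems 1 and 2]. For $C^2$ data satisfying (A1)–(A3) and all $x$ near $x^*$, the problem $(P_x)$ has exactly one KKT point $y(x)$ in a fixed neighborhood of $y^*$. This point is a local minimizer, and $y(\cdot)$ is Lipschitz. A mapping formed by some of the components of $y(\cdot)$ will be called a *response* of the problem.

Let $\mathcal B$ consist of the sets $I\subseteq I^*$ with two properties: the gradients $\nabla_yh_j$ and $\nabla_yg_i$, $i\in I$, are linearly independent at $(x^*,y^*)$, and some multiplier has $\xi_i=0$ for all $i\notin I$. For $I\in\mathcal B$ this multiplier is unique. By (A2), the system
$$
\nabla_y\mathcal L=0,\qquad h=0,\qquad g_i=0\ \ (i\in I),\qquad\xi_i=0\ \ (i\notin I)
$$
has a nonsingular Jacobian with respect to $(y,\mu,\xi)$ there. For $C^{r+1}$ data it therefore has a locally unique $C^r$ solution $(y^I,\mu^I,\xi^I)(x)$. These are the smooth pieces used in [17]. Put
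$$
R_I(x)=\max\big\{0,\ \max_i(-\xi_i^I(x)),\ \max_ig_i(x,y^I(x))\big\}.
$$

**Theorem 4.4.**

1. *Let the data be $C^{r+1}$, $1\le r\le\infty$, and assume (A1)–(A3). For all large $M$ and all $x$ near $x^*$, every component of $y(\cdot)$ satisfies*
$$
y_k(x)=\min_{I\in\mathcal B}\,[\,y_k^I(x)+MR_I(x)\,]. \tag{4.2}
$$
*In particular, it is a min–max of $C^r$ functions.*
2. *Conversely, let each component of a mapping $Y$ be a min–max of functions from a vector space $\mathcal V$. Then $Y$ is a response of a problem*
$$
\min_y\ \tfrac12y^TQy+c(x)^Ty\quad\text{s.t.}\quad Dy\le0, \tag{4.3}
$$
*where $Q$ is positive definite, $D$ has full row rank, and the components of $c$ belong to $\mathcal V$.*

*Proof.* For the first part, consider the perturbed problem
$$
\min_y\ f(x,y)-a^Ty\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le b.
$$
It satisfies (A1)–(A3) at the parameter $(x^*,0,0)$, because the constraint gradients are unchanged. Its locally unique KKT point is thus Lipschitz in $(x,a,b)$.

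For $I\in\mathcal B$, the point $y^I(x)$ is a KKT point of this problem, with multipliers $\mu^I(x)$ and $\max\{\xi^I(x),0\}$, when
$$
a=\sum_i\max\{-\xi_i^I(x),0\}\,\nabla_yg_i(x,y^I(x)),\qquad b=\max\{g(x,y^I(x)),0\}.
$$
Here $\|(a,b)\|=O(R_I(x))$ and $R_I(x^*)=0$. Hence $\|y(x)-y^I(x)\|\le MR_I(x)$ near $x^*$, which gives "$\le$" in (4.2).

For equality it suffices to show that each $x$ near $x^*$ has $R_I(x)=0$ for some $I\in\mathcal B$. Suppose that this fails along a sequence $x^l\to x^*$. By Carathéodory's theorem, there are multipliers at $y(x^l)$ whose support $I_l\subseteq I^*$ gives, together with the equality constraints, linearly independent gradients. Pass to a subsequence with $I_l=I$. By (A3), these gradients are also independent at $(x^*,y^*)$. The multipliers therefore converge, and $I\in\mathcal B$. By local uniqueness, $y(x^l)$ and its multipliers equal $(y^I,\mu^I,\xi^I)(x^l)$ for large $l$. Then $R_I(x^l)=0$, a contradiction.

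For the second part we use the classical formula for isotonic regression [2]. Given $a_1,\dots,a_k\in\mathcal V$, put $z_1=a_1$ and $z_j=ja_j-(j-1)a_{j-1}$ for $j\ge2$. Let $u$ solve
$$
\min_u\ \tfrac12\|u-z(x)\|^2\quad\text{s.t.}\quad u_1\ge u_2\ge\dots\ge u_k .
$$
Summing the KKT equations gives $ja_j(x)=\sum_{i\le j}u_i-\lambda_j$. Here $\lambda_k=0$, and for $j<k$ we have $\lambda_j\ge0$ and $\lambda_j(u_j-u_{j+1})=0$. So $a_j(x)\le u_1$ for all $j$, with equality for the largest $j$ such that $u_j=u_1$. Thus $u_1=\max_ja_j(x)$.

Write each component of $Y$ as a difference of two finite maxima, and use one such problem for each maximum. Their product is a strongly convex quadratic program with linearly independent constraints. Its solution $u(x)$ satisfies $Y(x)=Bu(x)$ for a matrix $B$ of full row rank. Complete $B$ to an invertible matrix $T$, substitute $y=Tu$, and drop the terms independent of $y$. This gives (4.3). ∎

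**Corollary 4.5.**

1. *For $C^\infty$ data, the following classes of mappings near $x^*$ coincide: responses under (A1)–(A3), responses under (A2) and (A4), and mappings whose components are min–max of $C^\infty$ functions.*
2. *A locally Lipschitz mapping is gph-regular at $x^*$ if and only if it is a second-order limit at $x^*$ of responses of problems (4.3) in which $c$ is a polynomial of degree at most two.*

*Proof.* Problem (4.3) satisfies (A2) and (A4), and (A4) implies (A1) and (A3). So the first statement follows from Theorem 4.4.

For the second, the approximants in (1.1) are min–max of polynomials of degree at most two, so they are responses of such problems. Conversely, these responses are $PC^2$ by (4.2), and Theorem 3.4 applies. ∎

In [14] the bilevel optimality conditions become fully explicit only under LICQ. Formula (4.2) makes them explicit under CRCQ as well. It expresses $y'(x^*;\cdot)$ and $y''(x^*;\cdot,\cdot)$ through the chain rule and the derivatives of the smooth pieces, which solve linear systems.

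The limit in Corollary 4.5 is needed even for $PC^2$ functions. Lai, Lim and Ren [13, Propositions 3 and 6] constructed a continuous piecewise quadratic function, homogeneous of degree two, whose sign is not determined by the signs of finitely many polynomials of degree at most two. The scaling argument of [13, Lemma 4] uses only second-order Taylor expansions. It therefore shows that this function is not a min–max of $C^2$ functions near $0$. By Theorem 4.4, it is not a response of any problem with $C^3$ data satisfying (A1)–(A3).

Our last example shows that Theorem 4.2 reaches beyond $PC^2$ functions.

**Example 4.6.** For $x\in\mathbb R^2$ let
$$
\varphi(x)=\min_y\{y_1^2+y_2:\ x_2-2x_1y_1\le y_2,\ \ 2x_1y_1-x_2\le y_2\}.
$$
At the origin (A1) and (A2) hold, but (A3) fails. The solution has $y_1(x)=x_2/(2x_1)$ when $|x_2|<2x_1^2$, so it is not Lipschitz. It does satisfy $|y_1(x)|\le|x_1|$ and $|y_2(x)|\le|x_2|$, and Theorem 4.2 shows that $\varphi$ is gph-regular at $0$.

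For $x_1\ne0$, direct minimization gives
$$
\varphi(x)=x_1^2H(x_2/x_1^2),\qquad
H(s)=\begin{cases}s^2/4,&|s|\le2,\\ |s|-1,&|s|\ge2.\end{cases}
$$
Hence $\varphi''(0;\pm e_1,w)=2H(w_2/2)$. This is not piecewise affine in $w$, whereas the proof of Proposition 2.6 shows that second-order derivatives of $PC^2$ functions are. So $\varphi$ is not within $o(\|x\|^2)$ of any $PC^2$ function.

Now let the upper level minimize
$$
F(x)=\gamma x_1^2+2|x_2-x_1^2|-\varphi(x).
$$
Then $F'(0;d)=|d_2|$. Since $H$ is $1$-Lipschitz,
$$
\inf_wF''(0;\pm e_1,w)=2\min_s\,[\gamma+2|s-1|-H(s)]=2\gamma-\tfrac12 .
$$
By [14, Theorems 3.5 and 3.7], the origin is a local minimizer with quadratic growth if $\gamma>\frac14$, and is not a local minimizer if $\gamma<\frac14$.

## 5 Conclusions

Second-order gph-regularity is exactly the condition under which the parabolic sufficient condition survives composition. The mappings that satisfy it are the second-order limits of piecewise linear functions of $(h,\|h\|^2)$, or equivalently of responses of nondegenerate quadratic programs. This description extends the no-gap conditions of [14] to optimal value functions with calm solutions. It also shows that a composition calculus covering nonpolyhedral cones must use more than derivatives along parabolas. The approximation theorem is qualitative, and gives no bound on the number of linear pieces needed for a given $\varepsilon$.
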